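# LIMITS OF EFFICIENT WEIGHTED NUCLEAR NORM REGULARIZATION FOR STRONGLY CONVEX LOSSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A trained weight matrix can be compressed by penalizing each singular value with the reciprocal of its trained value. The resulting criterion is nonconvex. We ask how closely its minimum can be approached when its smooth part is strongly convex with condition number $\kappa$. Under the Exponential Time Hypothesis, for every fixed $\kappa>1$, no polynomial-time algorithm guarantees an approximation ratio below

$$\rho(\kappa)=1+\frac{(\kappa-1)^3}{4\kappa^2+(\kappa-1)^2},$$

even for quadratic losses. For general losses, the same bound holds unconditionally against polynomially many value and gradient queries. When the curvature bounds hold on the whole space, two simple algorithms match $\rho(\kappa)-1$ within an absolute constant factor for all $\kappa$, and within a factor $1+o(1)$ as $\kappa\to1$ and as $\kappa\to\infty$. For one-hidden-layer sigmoid networks with noiseless labels and worst-case inputs, a ratio proportional to $\kappa$ is NP-hard for every large fixed $\kappa$.

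## 1 INTRODUCTION

Weighted regularization compresses a network in two stages. The network is first trained. It is then retrained with a penalty that is light on large parameters and heavy on small ones. The paper *Weighted Regularization Method for Efficient Neural Network Compression*, cited here as [WR], applies this idea to entries and to singular values. It adds a quadratic term centered at the trained matrix and studies support and rank recovery by the global minimizers.

To use such results, one must be able to minimize the criteria. Theorem 6.2 of [WR] asserts that both are strongly convex. For entries, this follows from strong convexity of the smooth part. For singular values it fails, and the tuning prescribed in [WR] makes it fail in every neighborhood of a fixed nonzero low-rank target. Yet the low-rank criterion has a closed-form minimizer when the smooth part has condition number one. One might therefore hope that a large enough quadratic term makes it tractable.

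We show that, in the worst case and under standard complexity assumptions, no fixed condition number above one is enough. We also determine how much accuracy a given condition number buys. The answer depends on the reciprocal form of the weights. Near $\kappa=1$, the unavoidable relative error is cubic in $\kappa-1$, whereas for arbitrary nondecreasing weights it is linear.

**Organizations.** Section 2 reviews earlier work. Sections 3 and 4 define the model and the problem. Section 5 describes two algorithms, Section 6 states the results, and Section 7 concludes. The appendix contains the proofs.

**Contributions.**

- For every fixed $\kappa>1$, we prove the lower bound $\rho(\kappa)$. It holds for quadratic losses under the Exponential Time Hypothesis (ETH), and unconditionally in the query model.
- For the sigmoid network of [WR] with worst-case inputs, we prove that a ratio $c\kappa$ is NP-hard for large fixed $\kappa$.
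- Under global curvature bounds, we attain the ratio $1+(\frac14+o(1))(\kappa-1)^3$ as $\kappa\to1$ and $(\frac15+o(1))\kappa$ as $\kappa\to\infty$. Both leading constants match $\rho$.
- For arbitrary nondecreasing weights, we show that the optimal ratio under ETH is exactly $\kappa$.

## 2 RELATED WORK

**Weighted nuclear norms.** Reciprocal weights go back to the nonnegative garrote (Breiman, 1995) and the adaptive lasso (Zou, 2006). Bach (2008) gives a convex matrix analogue. Gaïffas & Lecué (2011), Chen et al. (2013) and Gu et al. (2014) weight the ordered singular values. The nonconvexity of this penalty and its closed-form proximal map are known from these works. Josse & Sardy (2016) study garrote-type shrinkage of singular values. Iglesias et al. (2020) give a bilinear formulation for numerical optimization. Olsson et al. (2017) study stationary points of a related penalty under restricted isometry.

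**Hardness and approximation.** Hardness is known for weighted low-rank approximation (Gillis & Glineur, 2011; Razenshteyn et al., 2016) and for concave penalties on vectors (Chen et al., 2017). In those problems the penalty is not determined by the minimizer of the loss. Liu & Barber (2020) give guarantees in terms of the condition number, but compare with solutions of smaller rank. To our knowledge, matching approximation bounds in $\kappa$ were not known for the weighted nuclear norm.

**Borrowed techniques.** Our reductions start from Harrow & Montanaro (2013) and Petrank (1994). The sharp construction uses the two-dimensional extremal case of the Kantorovich inequality. The query bound hides a random direction, following Nemirovski & Yudin (1983). Algorithm 2 applies the method of Frank & Wolfe (1956) to a convex envelope of the kind used by Larsson & Olsson (2016).

## 3 RESEARCH MODEL

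The network of [WR] is $h(W;x)=\sum_{j=1}^K\phi(W_j^\top x)$, where $W_j$ is the $j$-th column of $W\in\mathbb R^{d\times K}$. Its labels are noiseless, so a trained matrix $\widehat W$ has zero empirical risk. The smooth part of the criterion is

$$F(W)=\frac1{2N}\sum_{i=1}^N\big(h(W;x_i)-y_i\big)^2+\lambda\|W-\widehat W\|^2. \tag{1}$$

Here $\|\cdot\|$ is the Frobenius norm. We write $\|\cdot\|_*$ and $\|\cdot\|_{\rm op}$ for the nuclear and operator norms.

The function $F$ has minimum zero at $\widehat W$. Lemma 6.2 of [WR] supplies local bounds $\mu I\preceq\nabla^2F\preceq LI$, and we put $\kappa=L/\mu$. We study both (1) and the class of all losses with these properties.

## 4 PROBLEM FORMULATION

Let $n=\min\{d,K\}$, and let $s_1\ge\dots\ge s_n$ be the singular values of $\widehat W$. Fix $\gamma>0$ and an offset $\epsilon_0\ge0$ with $s_n+\epsilon_0>0$. Define

$$w(s)=\frac{\gamma}{s+\epsilon_0},\qquad w_l=w(s_l),\qquad \Omega(W)=\sum_{l=1}^n w_l\sigma_l(W),\qquad J=F+\Omega. \tag{2}$$

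This is the low-rank criterion of [WR]. An algorithm has *ratio* $a$ if it returns $W$ with $J(W)\le a\,\mathrm{OPT}$, where $\mathrm{OPT}=\min J$.

The algorithm receives $\widehat W,\gamma,\epsilon_0,\mu,L$. It also receives either a description of $F$ or an oracle for $F$ and $\nabla F$. Minimization is unconstrained except in Theorem 6.3, which uses a ball around $\widehat W$ as in [WR].

The upper bounds allow any $\epsilon_0$. The lower bounds use $\epsilon_0=0$ and a full-rank $\widehat W$.

## 5 ALGORITHM DESIGN

For $\eta>0$ and an ordered singular value decomposition $Y=U\operatorname{diag}(y_l)V^\top$, define

$$\mathcal P_\eta(Y)=U\operatorname{diag}\big((y_l-w_l/\eta)_+\big)V^\top,\qquad \mathcal T_\eta(Y)=U\operatorname{diag}\big((y_l-w(y_l)/\eta)_+\big)V^\top.$$

Zero singular values are mapped to zero. By von Neumann's trace inequality, $\mathcal P_\eta(Y)$ minimizes $\frac\eta2\|W-Y\|^2+\Omega(W)$. This map can be discontinuous. The map $\mathcal T_\eta$ recomputes the weights from its argument and is Lipschitz. The two maps agree at $\widehat W$.

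**Algorithm 1 (small condition number)**

1. Set $\eta=(L+\mu)/2$ and $V_1=\mathcal T_\eta(\widehat W)$.
2. Set $V_2=\mathcal T_\eta(V_1-\nabla F(V_1)/\eta)$.
3. Return $\mathcal P_\eta(V_2-\nabla F(V_2)/\eta)$.

**Algorithm 2 (large condition number)**

1. Set $Z_0=\mathcal P_\mu(\widehat W)$ and $\beta=1/(8\kappa^3)$.
2. For $0\le t<\lceil32\kappa^3\log\kappa\rceil$, set
$$W^{(t)}=\mathcal P_\mu(Z_t-\nabla F(Z_t)/\mu),\qquad Z_{t+1}=(1-\beta)Z_t+\beta W^{(t)}.$$
3. Among $Z_0$, the matrices $W^{(t)}$, and the $n+1$ truncated singular value decompositions of $\widehat W$, return one with the least value of $J$.

## 6 THE THEORETICAL RESULTS

**Assumption 6.1.** *On all of $\mathbb R^{d\times K}$, the function $F$ is $\mu$-strongly convex with $L$-Lipschitz gradient, and $L/\mu=\kappa$. Its minimum is $F(\widehat W)=0$.*

**Assumption 6.2 (ETH).** *3-SAT cannot be decided in time subexponential in the number of variables (Impagliazzo et al., 2001).*

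### 6.1 LOWER BOUNDS

**Proposition 6.1 (Failure of convexity).** *Let $W^*$ have rank $r$ with $1\le r<n$, and let $\nabla F$ be $L$-Lipschitz near $W^*$. If $w_{r+1}-w_r>L\sigma_r(W^*)$, then $J$ is not convex on any neighborhood of $W^*$.*

*Proof.* Rotate the $r$-th singular pair in two opposite directions and take the midpoint. See Appendix A.2.

**Remark 6.1.** In [WR], the pilot error is $O(\epsilon_0)$ with high probability, $L$ is bounded, $\gamma\to0$ and $\gamma/\epsilon_0\to\infty$. For a fixed target, this gives $w_r\to0$ and $w_{r+1}\to\infty$. The proposition therefore applies for all large $N$.

**Theorem 6.2 (Lower bound at every condition number).** *Fix $\kappa>1$ and $\varepsilon>0$, and consider losses satisfying Assumption 6.1.*

*(a) Under ETH, no polynomial-time algorithm has ratio $\rho(\kappa)-\varepsilon$, even for quadratic losses with rational coefficients.*

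*(b) There is $c=c(\kappa,\varepsilon)>0$ such that the following holds for infinitely many $d=K$. Every randomized algorithm making at most $e^{c\sqrt d}$ oracle queries has an instance on which it attains ratio $\rho(\kappa)-\varepsilon$ with probability at most $e^{-c\sqrt d}$.*

*Proof.* Removing many small singular values of $\widehat W$ creates a demand for two new large ones. To make room, two existing directions must be discarded, and we hide the cheap choice. See Appendix A.3.

**Theorem 6.3 (Lower bound for the network).** *There are absolute constants $c,\kappa_0>0$ such that the following problem is NP-hard for every fixed $\kappa\ge\kappa_0$. The input consists of rational $\widehat W,x_1,\dots,x_N,\lambda,\gamma,R^2$. The loss is (1), with the sigmoid activation and labels $y_i=h(\widehat W;x_i)$. It is promised that $\mu I\preceq\nabla^2F\preceq\kappa\mu I$ on $\mathcal B=\{W:\|W-\widehat W\|\le R\}$ for a given $\mu>0$. The task is to find $W\in\mathcal B$ with*

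$$J(W)\le c\kappa\min_{\mathcal B}J.$$

*Proof.* Each input saturates all neurons but one. This lets the loss encode a three-dimensional matching problem column by column. See Appendix A.4.

### 6.2 MATCHING UPPER BOUNDS

**Theorem 6.4.** *Under Assumption 6.1 with $1<\kappa\le2$, Algorithm 1 has ratio*

$$1+\tfrac14(\kappa-1)^3+O\big((\kappa-1)^4\big).$$

*Proof.* Reciprocal weights keep every near-minimizer of a proximal step close to $\mathcal T_\eta(Y)$. See Appendix A.5.

**Theorem 6.5.** *Under Assumption 6.1 with $\kappa\ge2$, Algorithm 2 has ratio*

$$\min\big\{\kappa,\ \kappa/5+O(\kappa/\sqrt{\log\kappa})\big\}.$$

*Proof.* If the iterates have small variance, one of them is good. Otherwise a truncation of $\widehat W$ is good. See Appendix A.6.

The implied constants in both theorems are absolute.

**Remark 6.2.** We have $\rho(\kappa)-1\sim(\kappa-1)^3/4$ as $\kappa\to1$, and $\rho(\kappa)\sim\kappa/5$ as $\kappa\to\infty$. Also $\kappa-1\le17(\rho(\kappa)-1)$ for $\kappa\ge2$. The algorithms thus attain $1+C(\kappa)(\rho(\kappa)-1)$, where $C$ is bounded and tends to one at both ends.

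**Remark 6.3.** Over convex empirical risks with $L_f$-Lipschitz gradient, the quadratic term gives $\kappa=1+L_f/(2\lambda)$. In the models of Theorem 6.2, the best worst-case relative error is asymptotic to $L_f^3/(32\lambda^3)$ as $\lambda\to\infty$ and to $L_f/(10\lambda)$ as $\lambda\to0$.

**Proposition 6.6 (Arbitrary weights).** *Let the input specify arbitrary weights $0\le w_1\le\dots\le w_n$. Under Assumption 6.1, ratio $\kappa$ is attainable. Under ETH, for fixed $\kappa>1$ and $\varepsilon>0$, ratio $\kappa-\varepsilon$ is not attainable in polynomial time.*

*Proof.* See Appendix A.7.

## 7 CONCLUSION

Strong convexity of the loss does not make reciprocal weighting of singular values tractable in the worst case. Under ETH, and in the query model, the best relative error has order $(\kappa-1)^3/\kappa^2$, with leading constants $1/4$ and $1/5$ at the two ends. We have not proved that $\rho(\kappa)$ is exactly attainable at intermediate $\kappa$.

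Our hard instances have growing dimension, and the network inputs are adversarial. They do not address a fixed network with Gaussian inputs as $N\to\infty$, and they do not contradict rank consistency in that limit.

## REFERENCES

[WR] Anonymous. Weighted regularization method for efficient neural network compression. Manuscript under review.

F. Andersson, M. Carlsson, and K.-M. Perfekt. Operator-Lipschitz estimates for the singular value functional calculus. *Proceedings of the AMS*, 2016.

F. Bach. Consistency of trace norm minimization. *Journal of Machine Learning Research*, 2008.

L. Breiman. Better subset regression using the nonnegative garrote. *Technometrics*, 1995.

K. Chen, H. Dong, and K.-S. Chan. Reduced rank regression via adaptive nuclear norm penalization. *Biometrika*, 2013.

Y. Chen, D. Ge, M. Wang, Z. Wang, Y. Ye, and H. Yin. Strong NP-hardness for sparse optimization with concave penalty functions. In *ICML*, 2017.

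M. Frank and P. Wolfe. An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, 1956.

S. Gaïffas and G. Lecué. Weighted algorithms for compressed sensing and matrix completion. arXiv:1107.1638, 2011.

N. Gillis and F. Glineur. Low-rank matrix approximation with weights or missing data is NP-hard. *SIAM Journal on Matrix Analysis and Applications*, 2011.

S. Gu, L. Zhang, W. Zuo, and X. Feng. Weighted nuclear norm minimization with application to image denoising. In *CVPR*, 2014.

A. Harrow and A. Montanaro. Testing product states, quantum Merlin–Arthur games and tensor optimization. *Journal of the ACM*, 2013.

J. P. Iglesias, C. Olsson, and M. Valtonen Örnhag. Accurate optimization of weighted nuclear norm for non-rigid structure from motion. arXiv:2003.10281, 2020.

R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 2001.

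J. Josse and S. Sardy. Adaptive shrinkage of singular values. *Statistics and Computing*, 2016.

V. Larsson and C. Olsson. Convex low rank approximation. *International Journal of Computer Vision*, 2016.

H. Liu and R. F. Barber. Between hard and soft thresholding: optimal iterative thresholding algorithms. *Information and Inference*, 2020.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

C. Olsson, M. Carlsson, F. Andersson, and V. Larsson. Non-convex rank/sparsity regularization and local minima. arXiv:1703.07171, 2017.

E. Petrank. The hardness of approximation: gap location. *Computational Complexity*, 1994.

I. Razenshteyn, Z. Song, and D. Woodruff. Weighted low rank approximations with provable guarantees. In *STOC*, 2016.

## A APPENDIX

### A.1 PRELIMINARY

We use the standard singular value inequalities of von Neumann, Mirsky and Weyl, together with interlacing and the Eckart–Young theorem. We also use three published results.

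**Fact A.1 (Andersson et al., 2016).** *Let $t:[0,\infty)\to\mathbb R$ be $C$-Lipschitz with $t(0)=0$. Applying $t$ to the singular values of a matrix defines a $C$-Lipschitz map in Frobenius norm.*

**Fact A.2 (Harrow & Montanaro, 2013).** *For a Hermitian matrix $0\preceq M\preceq I$ on $\mathbb C^t\otimes\mathbb C^t$, let $h_{\rm Sep}(M)$ be the maximum of $\langle u\otimes v,M(u\otimes v)\rangle$ over unit vectors $u,v$. Under ETH, for every fixed $\alpha\in(0,1)$, no polynomial-time algorithm distinguishes $h_{\rm Sep}(M)=1$ from $h_{\rm Sep}(M)\le\alpha$.*

This is the consequence of their two-prover protocol for 3-SAT with perfect completeness and amplified soundness.

**Fact A.3 (Petrank, 1994).** *There is $\beta_0>0$ with the following property. Given triples on $3k$ elements, each element lying in at most three triples, it is NP-hard to distinguish whether there are $k$ disjoint triples or at most $(1-\beta_0)k$.*

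For the next lemma, write $\mathcal P=\mathcal P_1$, $\mathcal T=\mathcal T_1$ and $J_Y(W)=\frac12\|W-Y\|^2+\Omega(W)$.

**Lemma A.4 (Stability of reciprocal weights).** *The map $\mathcal T$ is 2-Lipschitz. For all $W,Y$ and $0<\theta\le1/2$,*

$$\frac\theta2\|W-\mathcal T(Y)\|^2\le J_Y(W)-\min J_Y+\frac{\theta}{2(1-\theta)}\|Y-\widehat W\|^2. \tag{3}$$

*Proof.* Let $t(y)=(y-w(y))_+$. Where $t(y)>0$, its derivative is $1+w(y)/(y+\epsilon_0)\le2$. Fact A.1 gives the first claim.

Next we show that

$$|(y-w(s))_+-t(y)|\le|y-s|. \tag{4}$$

If $w(s)\le y$, this follows from $|w(s)-w(y)|=|y-s|\,w(s)/(y+\epsilon_0)$. If $w(s)>y$ and $t(y)=0$, the left side vanishes. Otherwise $w(s)>y>w(y)$. Choose $s'\in(s,y)$ with $w(s')=y$ and apply the first case to $s'$.

The expression $J_Y(W)-\frac\theta2\|W-\mathcal T(Y)\|^2$ depends on the singular vectors of $W$ only through $-\langle W,Y-\theta\mathcal T(Y)\rangle$. The function $y-\theta t(y)$ is nonnegative and nondecreasing. By von Neumann's inequality, it suffices to prove (3) when $W$ and $Y$ have the same ordered singular vectors.

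Let $x,x^*,z$ be the singular value vectors of $W,\mathcal P(Y),\mathcal T(Y)$. Strong convexity in each coordinate gives $J_Y(W)-\min J_Y\ge\frac12\|x-x^*\|^2$. Also,

$$\theta\|x-z\|^2\le\|x-x^*\|^2+\frac\theta{1-\theta}\|x^*-z\|^2.$$

Finally, (4) and Mirsky's inequality give $\|x^*-z\|\le\|Y-\widehat W\|$. ∎

### A.2 THE PROOF OF PROPOSITION 6.1

Let $\sigma=\sigma_r(W^*)$. For small $a>0$, form $W_\pm$ by replacing the term $\sigma u_rv_r^\top$ of $W^*$ with

$$\sigma(u_r\cos a\pm u_{r+1}\sin a)(v_r\cos a\pm v_{r+1}\sin a)^\top.$$

Their midpoint $\overline W$ has singular values $\sigma\cos^2a$ and $\sigma\sin^2a$ in positions $r$ and $r+1$. Moreover, $\|W_\pm-\overline W\|^2\le2\sigma^2\sin^2a$. Hence

$$J(\overline W)-\tfrac12\big(J(W_+)+J(W_-)\big)\ge(w_{r+1}-w_r-L\sigma)\,\sigma\sin^2a>0.\qquad ∎$$

### A.3 THE PROOF OF THEOREM 6.2

**Step 1. The construction.** Constants in this subsection may depend on $\kappa$. Put

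$$p=\frac{\kappa+1}2,\qquad q=\frac{\kappa-1}2,\qquad \delta=\frac qp,\qquad a=\frac q{1+\delta},\qquad b=\frac q{\sqrt{1+\delta}}.$$

Let $\mathcal M$ be a self-adjoint operator on $\mathbb R^{m\times m}$ with $0\preceq\mathcal M\preceq I$. For small $\alpha>0$, set $\ell=\lceil m/\alpha\rceil$ and $\tau=p/\ell<b$.

We use square matrices with diagonal blocks of sizes $m$, $2$ and $2\ell^2$. Extend $\mathcal M$ by zero outside the first block. Define

$$E_2=0\oplus I\oplus0,\qquad E_3=0\oplus0\oplus I/\ell,\qquad E=(E_3-E_2)/2.$$

Then $\|E_2\|^2=\|E_3\|^2=2$ and $\|E\|=1$. The instance is

$$\widehat W=bI\oplus\tau I\oplus\tau I,\qquad \gamma=(b+p)(1+b+2a)/\ell,$$

$$F(W)=\tfrac12\langle W-\widehat W,H(W-\widehat W)\rangle,\qquad H^{-1}X=X+(\kappa-1)\big(\mathcal MX+\langle E,X\rangle E\big).$$

Since $E$ is orthogonal to the first block, $I/\kappa\preceq H\preceq I$. The weights satisfy

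$$w_l=\gamma/b\ge(1+a)/\ell\quad(l\le m),\qquad w_l\ge1+b+2a\quad(l>m). \tag{5}$$

**Lemma A.5.**

*(i) If $\mathcal M\Pi=\Pi$ for a rank-two orthogonal projector $\Pi$, then $\mathrm{OPT}\le p+b^2/\kappa+O(\alpha)$.*

*(ii) If $\langle X,\mathcal MX\rangle\le\alpha(\operatorname{tr}X)^2$ for all $X\succeq0$, then $\mathrm{OPT}\ge p+b^2-O(\alpha)$.*

*Proof.* (i) Place $\Pi$ in the first block and let $G=E_3+(b/\kappa)\Pi$. Then $H^{-1}G=pE_3-qE_2+b\Pi$, so

$$W=\widehat W-H^{-1}G=b(I-\Pi)\oplus(\tau+q)I\oplus0. \tag{6}$$

Its loss is $\frac12\langle G,H^{-1}G\rangle=p+b^2/\kappa$. It has rank $m$, so $\Omega(W)=O(m/\ell)=O(\alpha)$.

(ii) Fix any $W$. Let $X$ be its leading $(m+2)\times(m+2)$ submatrix. Let $Q$ project onto the last two right singular vectors of $X$. Write $\operatorname{tr}Q_{22}=2x$, so that $x\in[0,1]$ and $\operatorname{tr}Q_{11}=2(1-x)$. Set

$$C=bI_m\oplus aI_2,\qquad \zeta=1+\delta ax,\qquad G=CQ\oplus(\zeta/\ell)I.$$

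Interlacing gives $\|XQ\|_*\le\sigma_{m+1}(W)+\sigma_{m+2}(W)$. Therefore, by (5),

$$\langle G,W\rangle\le\|C\|_{\rm op}\|XQ\|_*+(\zeta/\ell)\|W\|_*\le\Omega(W).$$

Completing the square gives $F(W)\ge\langle G,\widehat W-W\rangle-\frac12\langle G,H^{-1}G\rangle$. Hence

$$J(W)\ge\langle G,\widehat W\rangle-\tfrac12\|G\|^2-q\langle E,G\rangle^2-q\langle G,\mathcal MG\rangle.$$

The four terms satisfy

$$\langle G,\widehat W\rangle\ge2b^2(1-x)+2p\zeta,\qquad \tfrac12\|G\|^2=b^2(1-x)+a^2x+\zeta^2,$$

$$\langle E,G\rangle=\zeta-ax,\qquad \langle G,\mathcal MG\rangle\le4\alpha b^2.$$

Our choice of $\zeta$ gives $2p\zeta-\zeta^2-q(\zeta-ax)^2=p+2qax-\delta a^2x^2$. Using $x^2\le x$, we obtain

$$J(W)\ge p+b^2(1-x)+x\big(2qa-(1+\delta)a^2\big)-O(\alpha)=p+b^2-O(\alpha).\qquad ∎$$

Since $b^2=pq^2/\kappa$, the ratio of the two bounds tends, as $\alpha\to0$, to

$$\frac{1+q^2/\kappa}{1+q^2/\kappa^2}=\rho(\kappa).$$

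Because $\rho$ is continuous, we may run the construction with a slightly smaller condition number. This leaves room for small perturbations of the Hessian. We choose that number so that $p,q,a,b$ are rational, which is possible on a dense set. Rounding $H$ then changes $J$ by an arbitrarily small relative amount.

**Step 2. Proof of (a).** Take $M$ from Fact A.2. For a unit vector $z\in\mathbb C^t\otimes\mathbb C^t$, identify $zz^*$ with $z\otimes\bar z$, which has four tensor factors. Let $M'$ act as $M$ on the first and fourth factors and as the identity on the others.

The reduced state on those two factors is a product of density matrices. Thus $\langle zz^*,M'(zz^*)\rangle\le h_{\rm Sep}(M)$. Equality holds for $z=u\otimes\bar v$ with optimal $u,v$.

Put $m=2t^2$, and define the real-linear isometry

$$\iota(X)=\frac1{\sqrt2}\begin{pmatrix}\operatorname{Re}X&-\operatorname{Im}X\\ \operatorname{Im}X&\operatorname{Re}X\end{pmatrix}.$$

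Let $\mathcal M=\iota M'\iota^*$, where $\iota^*$ is the real adjoint.

If $h_{\rm Sep}(M)=1$, then $M'$ fixes some $zz^*$. Hence $\mathcal M$ fixes the rank-two projector $\sqrt2\,\iota(zz^*)$.

Suppose instead that $h_{\rm Sep}(M)\le\alpha$. For a real unit vector $v=(v_1,v_2)$, we have $\iota^*(vv^\top)=zz^*/\sqrt2$ with $z=v_1+iv_2$. So $\|\mathcal M^{1/2}(vv^\top)\|\le\sqrt\alpha$. The spectral decomposition and the triangle inequality give the hypothesis of Lemma A.5(ii).

For small fixed $\alpha$, an algorithm with ratio $\rho(\kappa)-\varepsilon$ would distinguish the two cases. The reduction has polynomial size, which proves (a).

**Step 3. Proof of (b).** Let $F_0$ be the loss built from $\mathcal M=0$. Draw a uniformly random rank-two projector $\Pi$ in the first block. With $P=\Pi/\sqrt2$ and $D=\widehat W-W$, define

$$\chi(D)=\Big(\langle D,P\rangle-\alpha\sqrt{1+\|D\|^2}\Big)_+,\qquad F_\Pi=F_0-\tfrac12(1-1/\kappa)\chi^2.$$

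This function is continuously differentiable and agrees with $F_0$ near $\widehat W$. Where $\chi>0$, we have $\|\nabla\chi-P\|\le\alpha$ and $\|\chi\nabla^2\chi\|_{\rm op}\le\alpha$. Its Hessian there is within $4\alpha$ of the operator $H$ built from $\mathcal MX=\langle P,X\rangle P$. With the slack from Step 1, $F_\Pi$ satisfies Assumption 6.1.

At the point (6), $\|D\|=O(1)$ and $\chi=\langle D,P\rangle-O(\alpha)$. Hence

$$\min(F_\Pi+\Omega)\le p+b^2/\kappa+O(\alpha).$$

Wherever $\chi=0$, Lemma A.5(ii) gives $F_\Pi+\Omega\ge p+b^2-O(\alpha)$.

For fixed $D$, the function $v\mapsto v^\top D_{11}v$ on the unit sphere is $2\|D\|$-Lipschitz, and its mean is at most $\|D\|/\sqrt m$. Write $\Pi=v_1v_1^\top+v_2v_2^\top$ with each $v_i$ uniform on the sphere. Concentration on the sphere gives $\Pr(\chi(D)>0)\le e^{-c'\alpha^2m}$ for large $m$.

Fix the algorithm's random choices and run it on $F_0$. If $\chi$ vanishes at every query and at the output, the run on $F_\Pi$ is identical and fails. Since $d=\Theta(m^2)$, a union bound proves (b) on average over $\Pi$, and hence for some $\Pi$. ∎

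### A.4 THE PROOF OF THEOREM 6.3

Take an instance of Fact A.3. Throughout, $\kappa>5$ is fixed, and may be taken rational. Asymptotics refer to $k\to\infty$.

**Step 1. The network.** Use $K=3k^3$ neurons, arranged as $k^2$ copies of the ground set. Let $u(j)$ be the element represented by neuron $j$. For a small $\theta>0$, divide the rows of $W$ into four groups.

| Group | Number of rows | Value in $\widehat W$ |
|---|---|---|
| Selector | $2$ | column $j$ equals $\theta^{-4}(1,j)^\top$ |
| $X$ | one per triple | $0$ |
| $B$ | $K$ | $I_K$ |
| Head | $k+2$ | $k\,[\,I_{k+2}\ \ 0\,]$ |

Set $R^2=4K$, and consider

$$\mathcal Q(W)=\sum_j\bigg[\sum_{S\not\ni u(j)}X_{Sj}^2+\Big(\sum_{S\ni u(j)}X_{Sj}+B_{jj}-1\Big)^2\bigg].$$

Each square has the form $\big(v^\top(W_j-\widehat W_j)\big)^2$ for a zero-one vector $v$. For fixed $j$, these vectors have disjoint supports of size at most four. Thus $0\preceq\nabla^2\mathcal Q\preceq8I$.

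For each square, create an input equal to $\theta^2(-j,1)$ on the selector coordinates and to $\theta v$ elsewhere. On $\mathcal B$, neuron $i$ then has preactivation

$$\theta^{-2}(i-j)+\theta v^\top W_i+O(\theta^2KR).$$

For $i\ne j$, the derivatives $\phi',\phi''$ are exponentially small in $\theta^{-2}$. For $i=j$, expand at zero, where $\phi'(0)=1/4$. Uniformly on $\mathcal B$, including two derivatives in $W$,

$$4\theta^{-1}\big(h(W;x)-h(\widehat W;x)\big)=v^\top(W_j-\widehat W_j)+O(\theta\operatorname{poly}(k)).$$

Take $\theta$ to be a sufficiently small inverse polynomial in $k$. Multiply the whole criterion by $32N\theta^{-2}$, so that the empirical risk becomes $\mathcal Q+o(1)$ in $C^2(\mathcal B)$. In these units, choose $\lambda=5/\kappa$ and $\gamma=\lambda k^2$.

The Hessian of $F$ has eigenvalues in $[2\lambda-o(1),\,8+2\lambda+o(1)]$. The ratio of these bounds tends to $1+4\kappa/5<\kappa$, as promised.

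Without its selector rows, $\widehat W$ has $k+2$ singular values $\sqrt{k^2+1}$, and all others equal one. Interlacing gives

$$s_2\ge\theta^{-4}/3,\qquad s_{k+2}\ge k,\qquad s_l=1\quad(l>k+4).$$

**Step 2. A perfect matching gives a small value.** Keep the selector rows and set $B$ and the head rows to zero. Let column $j$ of $X$ indicate the matching triple that contains $u(j)$. Then $\mathcal Q=0$ and $\|W-\widehat W\|^2=2K+(k+2)k^2\le3K$.

The block $X$ has $k$ nonzero singular values, all equal to $\sqrt3\,k$. So $W$ has rank at most $k+2$, and $\sigma_l(W)\le\sqrt3\,k$ for $l\ge3$. For $l=1,2$, we have $\sigma_l(W)\le s_l+R\le2s_l$. It follows that $\Omega(W)\le2\gamma(k+2)\le\lambda K$, and

$$J(W)\le20K/\kappa+o(1). \tag{7}$$

**Step 3. Otherwise every value is large.** Assume there are at most $(1-\beta_0)k$ disjoint triples. Suppose $W\in\mathcal B$ has $J(W)\le c_0K$, where the absolute constant $c_0$ is chosen below.

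Then $\sum_{l>k+4}\sigma_l(W)\le c_0K/\gamma=o(\sqrt K)$. Replace $W$ by its best approximation of rank $k+4$. The new matrix satisfies

$$\mathcal Q(W)\le2c_0K,\qquad \|X\|^2\le5K,\qquad \sum_j|B_{jj}|\le\sqrt{k+4}\,\|B\|=o(K).$$

By Markov's inequality, some copy of the ground set contributes at most $24c_0k$, $60k$ and $o(k)$ to these three sums. Restrict $X$ to that copy. Let $Y$ be obtained by zeroing the entries $X_{Su}$ with $u\notin S$. Then $\|X-Y\|^2\le24c_0k$.

Call $u$ *good* if the largest absolute entry in column $u$ of $Y$ lies in $[1/6,A]$. The lower bound holds whenever both $|B_{jj}|$ and the last residual of that column in $\mathcal Q$ are at most $1/4$. The number of bad elements is therefore at most

$$384c_0k+60k/A^2+o(k).$$

Choose $A$ large and $c_0$ small so that this is at most $\beta_0k/2$.

Color the elements with seven colors so that elements sharing a triple have different colors. Scan the good elements in order of color. Whenever $u$ lies in no previously chosen triple, select $u$ and choose $S_u\ni u$ with $|Y_{S_u,u}|\ge1/6$.

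Suppose this makes $t$ selections. At most $(1-\beta_0)k$ chosen triples cover three new elements, since such triples are disjoint. All good elements are covered, so

$$2t+(1-\beta_0)k\ge(3-\beta_0/2)k,\qquad\text{hence}\qquad t\ge(1+\beta_0/4)k.$$

Consider the $t\times t$ matrix $(Y_{S_u,u'})$ on the selected elements. A nonzero off-diagonal entry requires $u'\in S_u$. In that case $u'$ was selected earlier and has a smaller color.

This matrix therefore equals $\Delta(I+\mathcal N)$, where $\Delta$ is diagonal, $\|\Delta^{-1}\|_{\rm op}\le6$, $\mathcal N^7=0$ and $\|\mathcal N\|_{\rm op}\le18A$. Its least singular value is at least some $c_1>0$ depending only on $A$.

The corresponding submatrix of $X$ has rank at most $k+4$. Eckart–Young gives

$$c_1^2(\beta_0k/4-4)\le24c_0k,$$

which is false for small enough $c_0$ and large $k$. Thus $\min_{\mathcal B}J>c_0K$. Comparing with (7) proves the theorem for any $c<c_0/20$. ∎

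### A.5 THE PROOF OF THEOREM 6.4

Divide the criterion by $(L+\mu)/2$, and put $\delta=(\kappa-1)/(\kappa+1)\le1/3$. Write $F=\frac12\|\cdot-\widehat W\|^2+S$. Then $\nabla S$ is $\delta$-Lipschitz, $\nabla S(\widehat W)=0$, and

$$V-\nabla F(V)=\widehat W-\nabla S(V).$$

Let $r=\|V_1-\widehat W\|$ and $Y=V_2-\nabla F(V_2)$. Since $\mathcal T$ is 2-Lipschitz,

$$\|V_2-V_1\|\le2\delta r,\qquad \|\mathcal T(Y)-V_2\|\le4\delta^2r,\qquad \|Y-\widehat W\|\le\delta(1+2\delta)r.$$

Linearizing $S$ at $V_2$ gives a constant $C_0$ such that $|J(W)-J_Y(W)-C_0|\le\frac\delta2\|W-V_2\|^2$ for all $W$. Put $\theta=\delta(1+\delta)<1/2$. Young's inequality and (3) give

$$\frac\delta2\|W-V_2\|^2\le\frac\theta2\|W-\mathcal T(Y)\|^2+8\theta\delta^3r^2\le J_Y(W)-\min J_Y+\xi,$$

where

$$\xi=\frac{\theta\delta^2(1+2\delta)^2r^2}{2(1-\theta)}+8\theta\delta^3r^2=\big(\tfrac12+O(\delta)\big)\delta^3r^2.$$

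Consequently,

$$\mathrm{OPT}\ge C_0+\min J_Y-\xi,\qquad J(\mathcal P(Y))\le C_0+\min J_Y+\xi.$$

The matrix $V_1$ minimizes $J_{\widehat W}$, and $J\ge(1-\delta)J_{\widehat W}$. Hence $r^2\le2\,\mathrm{OPT}/(1-\delta)$. The error $2\xi$ is thus at most $(2+O(\delta))\delta^3\,\mathrm{OPT}$. Substituting for $\delta$ proves the theorem. ∎

### A.6 THE PROOF OF THEOREM 6.5

The case $\widehat W=0$ is trivial. Otherwise, rescale the criterion and the variable so that $\mu=1$ and $\mathrm{OPT}=1$. Since

$$J_{\widehat W}\le J\le\kappa J_{\widehat W}, \tag{8}$$

we have $J(Z_0)\le\kappa$. It remains to prove the second bound.

**Step 1. Averaging.** Let $\pi_t$ be the probability distribution on $Z_0,W^{(0)},\dots,W^{(t-1)}$ given by the averaging coefficients. Its mean is $Z_t$. Define

$$v_t=\mathbb E_{\pi_t}\|W-Z_t\|^2,\qquad \Phi_t=F(Z_t)+\tfrac12v_t+\mathbb E_{\pi_t}\Omega.$$

Equivalently, $\Phi_t=\widetilde F(Z_t)+\mathbb E_{\pi_t}J_{\widehat W}$, where $\widetilde F=F-\frac12\|\cdot-\widehat W\|^2$ has $\kappa$-Lipschitz gradient.

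The matrix $W^{(t)}$ minimizes

$$\Psi_t(W)=F(Z_t)+\langle\nabla F(Z_t),W-Z_t\rangle+\tfrac12\|W-Z_t\|^2+\Omega(W).$$

We have $\Psi_t\le J$ and $\mathbb E_{\pi_t}\Psi_t=\Phi_t$, so $\Psi_t(W^{(t)})\le\min\{1,\Phi_t\}$. Also, since $\|\nabla F\|^2\le2\kappa F$,

$$\Psi_t(W^{(t)})\ge\tfrac14\|W^{(t)}-Z_t\|^2-(2\kappa-1)F(Z_t).$$

Hence $\|W^{(t)}-Z_t\|^2\le8\kappa\Phi_t$. Smoothness of $\widetilde F$ now yields

$$\Phi_{t+1}\le(1-\beta)\Phi_t+\beta\Psi_t(W^{(t)})+4\kappa^2\beta^2\Phi_t\le\Big(1-\beta+\frac\beta{2\kappa}\Big)\Phi_t+\beta.$$

Starting from $\Phi_0\le\kappa$, the prescribed number of steps gives $\Phi_t\le1+2/\kappa$. Write $\pi,Z,v$ for the final distribution, mean and variance. Strong convexity and smoothness give

$$\|Z-\widehat W\|^2+v\le2+4/\kappa,\qquad \mathbb E_\pi J\le\tfrac\kappa2v+2. \tag{9}$$

**Step 2. Choosing a truncation.** Minimizing $J_{\widehat W}$ coordinatewise and using (8) gives

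$$\sum_l\min\{s_l^2,w_ls_l\}\le2. \tag{10}$$

Let $\tau(\eta)>0$ solve $w(\tau)=\eta\tau$, and put $k(\tau)=\#\{l:s_l>\tau\}$. The function $sw(s)$ is nondecreasing, so (10) implies

$$\int_0^{\tau(1)}k(\tau)\tau^2\,\frac{d\tau}\tau=\frac12\sum_l\min\{s_l,\tau(1)\}^2\le1.$$

The same monotonicity shows that $\eta\,\tau(\eta)^2$ is nonincreasing. Thus $\tau(\kappa^{1/4})/\tau(\kappa^{1/2})\ge\kappa^{1/8}$. Some $\eta\in[\kappa^{1/4},\kappa^{1/2}]$ therefore satisfies

$$k\tau^2\le8/\log\kappa,\qquad\text{where }\tau=\tau(\eta),\ k=k(\tau).$$

Let $A$ be the rank-$k$ truncation of $\widehat W$. We have $w_l\le\eta s_l$ for $l\le k$, and $w_l\ge\eta\tau\ge s_l$ for $l>k$. By (10),

$$\Omega(A)\le2\sqrt\kappa,\qquad \|\widehat W-A\|^2\le2.$$

For every $W$, Weyl's inequality gives $\sigma_{l+k}(W-A)\le\sigma_l(W)$. Hence

$$\langle\widehat W-A,W-A\rangle\le\tau\|W-A\|_*\le\tau\sqrt{2k}\,\|W-A\|+\Omega(W)/\eta.$$

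Both $\mathbb E_\pi\|W-A\|$ and $\mathbb E_\pi\Omega$ are bounded by absolute constants. Averaging gives

$$\langle\widehat W-A,Z-A\rangle\le O(1/\sqrt{\log\kappa}).$$

**Step 3. Comparing the candidates.** Let $M=(\widehat W+Z)/2$. Then

$$\|A-M\|^2=\tfrac14\|Z-\widehat W\|^2+\langle\widehat W-A,Z-A\rangle.$$

Convexity gives $F(M)\le1$. The bound $\|\nabla F\|^2\le2\kappa F$ makes $\sqrt F$ Lipschitz with constant $\sqrt{\kappa/2}$. Therefore

$$J(A)\le\tfrac\kappa8\|Z-\widehat W\|^2+O(\kappa/\sqrt{\log\kappa}).$$

The algorithm considers $A$ and every point in the support of $\pi$. By (9), its value is at most

$$\tfrac45J(A)+\tfrac15\mathbb E_\pi J\le\tfrac\kappa{10}\big(\|Z-\widehat W\|^2+v\big)+O\Big(\frac\kappa{\sqrt{\log\kappa}}\Big)\le\frac\kappa5+O\Big(\frac\kappa{\sqrt{\log\kappa}}\Big).\qquad ∎$$

### A.7 THE PROOF OF PROPOSITION 6.6

The proximal formula and (8) hold for all nonnegative nondecreasing weights. So $\mathcal P_\mu(\widehat W)$ has ratio $\kappa$.

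For the lower bound, take $\mathcal M$ from Step 2 of Appendix A.3. Set $\widehat W=I_m$ and $H^{-1}=I+(\kappa-1)\mathcal M$, and use the weights $(0,\dots,0,1,1)$.

In the first case of Lemma A.5, the matrix $I-\Pi$ has value $1/\kappa$. In the second case, given $W$, let $Q$ project onto its last two right singular vectors. Then $\langle Q,W\rangle\le\Omega(W)$, and completing the square gives

$$J(W)\ge\operatorname{tr}Q-\tfrac12\langle Q,H^{-1}Q\rangle\ge1-2(\kappa-1)\alpha.$$

Taking $\alpha$ small and rounding as in Appendix A.3 proves the claim. ∎
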